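# Minimax regret for individualized treatment rules with contaminated treatments and outcomes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Individualized treatment rules are often learned from data in which some outcomes are outliers and some treatments are recorded incorrectly. Robust outcome weighted learning addresses contamination by bounding the loss. With $k\ge3$ treatments, however, no choice of loss corrects misrecorded treatments, because they can change which arm has the largest mean. In this paper, we show that the first $k-1$ moments of the outcome identify the best treatment. No validation data are needed, and the error probabilities, main effect and noise distribution may all be unknown. When each recorded treatment is wrong with probability at most $\varepsilon$ and the errors are nondifferential, we prove that the minimax regret for $n$ patients in $p$ covariate strata has exact order
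$$
(p/n)^{1/2}+\varepsilon^{\frac{k-2}{k-1}}\,(p/n)^{\frac1{2(k-1)}} .
$$
This holds for $\varepsilon\le c/\log k$ in general, for $\varepsilon$ bounded away from and below $1/3$ when $k=3$, and likewise below $1/4$ for every $k$ when the noise distribution is known. Outliers unrelated to treatment, and reversed responses, change only the constants. The rate extends to $p$-parameter models with arbitrary covariates, up to a logarithm and without knowledge of $\varepsilon$. Ratios of rewards cannot be estimated faster than $n^{-1/(2k)}$, so the rule is strictly easier to learn than the rewards.

**KEYWORDS** Misclassification; minimax regret; multiple treatments; orthogonal polynomials; precision medicine; robustness

## 1. Introduction

Patients with the same diagnosis can respond very differently to the same therapy. An individualized treatment rule (ITR) uses the characteristics of a patient to choose a treatment, and its regret is the expected outcome lost relative to the best choice. Because such rules are learned from imperfect records, it is important to know how much regret is forced by contamination of the data.

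ITRs are usually estimated by regression (Qian and Murphy 2011) or by weighted classification. Zhao et al. (2012) introduced outcome weighted learning (OWL), Zhou et al. (2017) replaced outcomes by residuals, and Zhang et al. (2020) treated multiple arms. To resist outliers, Xiao et al. (2019) used robust regression, and Fu et al. (2019) proposed robust OWL (ROWL) with a bounded loss; see also Wang (2026).

Fu et al. (2019) examined two kinds of contamination. In simulations they reversed the treatment effect for some patients, and in a four-arm AIDS trial they replaced some recorded treatments at random. The second kind had no clear effect on performance, and they suggested that the difference between the two kinds might be the reason. Their theory does not cover contaminated data. It leaves open whether the optimal rule can still be learned, and at what cost.

Contaminated treatments have a long history under the name of misclassification. With two groups, nondifferential misclassification preserves the sign of a contrast (Bross 1954). With more groups it can reverse comparisons (Dosemeci et al. 1990). Corrections commonly use instruments (Hu 2008) or, for treatment regimes, validation data or posited adherence probabilities (Spicker et al. 2024). Chen et al. (2008, 2009) obtained identification without auxiliary data from restrictions on the regression error, and Hahn and Xia (2016) did so with parametric mixtures. These results do not give uniform guarantees when effects nearly tie, which is the case that determines minimax regret.

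Uniform rates are known for a single Gaussian mixture with $k$ components. They are $n^{-1/(4k-2)}$ in general (Heinrich and Kahn 2018; Wu and Yang 2020) and $n^{-1/(2k)}$ for equal weights (Hundrieser et al. 2025). These rates concern the locations of the components. To our knowledge, the optimal rate for choosing among misclassified treatments was unknown for every $k\ge3$, even with Gaussian noise and no covariates.

In this article, we determine that rate jointly in the sample size, the model size and the contamination level. The two kinds of contamination turn out to be very different. Outcome contamination of the kind simulated by Fu et al. (2019) leaves the rate $n^{-1/2}$ intact. A small fixed probability of misrecording changes it to $n^{-1/4}$ with three arms, $n^{-1/6}$ with four, and $n^{-1/(2k-2)}$ in general. The main step is a stability inequality that locates the best treatment without recovering the effects, the noise distribution or the misclassification matrix.

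Section 2 presents the model and two estimators. Section 3 gives the identification result, the minimax regret and the lower bound for ratios of rewards. Section 4 discusses limitations. The proofs are collected in the Appendix.

## 2. Methodology

Section 2.1 describes the contamination model and explains why changing the loss is not enough. Section 2.2 constructs rules from higher moments.

### 2.1. *Individualized treatment rules with contaminated data*

We observe $n$ independent copies of $(X,A,R)$. Here $X$ contains the covariates, $A\in\{1,\dots,k\}$ is the recorded treatment, $k\ge3$, and $R$ is the reward. The treatment actually received, $A^*$, is unobserved. Define
$$
\Gamma_{ab}(x)=\Pr(A=a,A^*=b\mid X=x),\qquad \pi_a=\sum_b\Gamma_{ab},\qquad M_{ab}=\Gamma_{ab}/\pi_a .
$$

Fix a constant $B$. Let $\mathcal G_\varepsilon$ be the set of nonnegative $k\times k$ matrices with total sum one such that $\pi_a\ge1/B$ and $\Gamma_{aa}\ge(1-\varepsilon)\pi_a$ for all $a$. Let $\mathcal C$ be the set of upper triangular matrices $(C_{ij})_{0\le i,j\le k-1}$ with $C_{00}=1$, $|C_{ij}|\le B$ and $C_{jj}\ge1/B$. Both sets are compact and convex.

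**Assumption 1.** *Given $(X,A^*)$, the reward $R$ is independent of $A$. Moreover, $\Gamma(x)\in\mathcal G_\varepsilon$ for all $x$.*

**Assumption 2.** *There are treatment effects $\tau(x)\in[-1,1]^k$ and matrices $C(x)\in\mathcal C$ such that*
$$
\mathbb E(R^j\mid X=x,A^*=b)=\sum_{i=0}^jC_{ij}(x)\,\tau_b(x)^i,\qquad j=0,\dots,k-1. \tag{2.1}
$$
*Moreover, $\mathbb E(R^{2k-2}\mid X)\le B$.*

The functions $\Gamma$, $\tau$ and $C$ are unknown. The regret of a rule $D$ is
$$
\operatorname{Reg}(D)=\mathbb E\Big[\max_b\tau_b(X)-\tau_{D(X)}(X)\Big].
$$

The main example of Assumption 2 is
$$
R=\xi+S\,\tau_{A^*}(X), \tag{2.2}
$$
where $(\xi,S)$ is independent of $(A,A^*)$ given $X$. The variable $\xi$ contains the main effect and the noise. Its law may depend on $X$ arbitrarily, subject to moment bounds. An ordinary patient has $S=1$. The value $S=-1$ gives the reversed responses in the simulations of Fu et al. (2019), and $S=0$ gives an outlier unrelated to treatment. Here
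$$
C_{ij}(X)=\binom ji\mathbb E(\xi^{j-i}S^i\mid X),
$$
so the diagonal condition holds when $\Pr(S=1\mid X)-\Pr(S=-1\mid X)\ge1/B$.

If the rewards with $S\ne0$ have a known bounded range, the outliers may be arbitrarily large, since resetting out-of-range values to a constant preserves (2.2). Assumption 2 also covers some nonadditive outcomes, such as Poisson counts.

To see the difficulty, take a balanced trial with $\tau=(\varepsilon,0,-1,\dots,-1)$, $0<\varepsilon\le1/2$, and $R=3+\tau_{A^*}+U[-1,1]$. Exchange a fraction $\varepsilon$ of the labels of arms 1 and 3. Recorded arm 1 then has mean $3-\varepsilon^2$, and recorded arm 2 has the largest mean, 3. The same means arise in an uncontaminated trial in which treatment 2 really is best.

For nonnegative rewards, the population OWL criterion depends only on these means, whatever the loss. Hence a loss that is Fisher consistent for the uncontaminated trial incurs regret $\varepsilon$ in the contaminated one. In contrast, uniform relabeling in a balanced trial shrinks all means toward their average and preserves their order. This helps explain why relabeling had little effect in the data analysis of Fu et al. (2019).

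### 2.2. *Moment based learning*

Let $Z$ be the $k\times k$ matrix with entries $Z_{aj}=\mathbb 1(A=a)R^j$, $j=0,\dots,k-1$. Let $V(\tau)$ be the Vandermonde matrix with entries $\tau_b^j$. Under Assumptions 1 and 2,
$$
H(x):=\mathbb E(Z\mid X=x)=\Gamma(x)\,V(\tau(x))\,C(x). \tag{2.3}
$$
Unless stated otherwise, $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Our first rule is a method of moments, in the tradition of Lindsay (1989) and Wu and Yang (2020).

**Algorithm 1.** [Plug-in rule]

1. Estimate $H(x)$ by $\hat H(x)$, using any regression method.
2. For a patient with covariates $x$, minimize $\|\Gamma V(\tau)C-\hat H(x)\|$ over $\mathcal G_\varepsilon\times[-1,1]^k\times\mathcal C$.
3. Recommend a treatment maximizing the fitted $\tau$.

The dimension of the problem in Step 2 depends only on $k$. However, Algorithm 1 needs a bound on $\varepsilon$, and estimating $H$ involves both nuisance functions. Our second rule needs a model for only one of them, and it chooses the contamination level from the data.

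A *candidate* $\theta$ specifies a level $\varepsilon_\theta$ and an effect function $\tau_\theta$ with values in $[-1,1]^k$. It also specifies either a function $\Gamma_\theta$ with values in $\mathcal G_{\varepsilon_\theta}$ or a function $C_\theta$ with values in $\mathcal C$. Let $\mathcal H_\theta(x)$ be the set of matrices $\Gamma V(\tau_\theta(x))C$ obtained by fixing the specified factor and letting the other range over $\mathcal C$ or $\mathcal G_{\varepsilon_\theta}$, respectively. This set is compact and convex.

For each unordered pair of candidates, choose measurably a closest pair of points $P_{\theta\theta'}(x)\in\mathcal H_\theta(x)$ and $P_{\theta'\theta}(x)\in\mathcal H_{\theta'}(x)$. With $\psi(u)=\max\{-1,\min(u,1)\}$, define the antisymmetric statistic
$$
Q(\theta,\theta')=\sum_{i=1}^n\psi\Big(\lambda\big\{\|Z_i-P_{\theta\theta'}(X_i)\|^2-\|Z_i-P_{\theta'\theta}(X_i)\|^2\big\}\Big). \tag{2.4}
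$$

**Algorithm 2.** [Adaptive rule, given a finite candidate set $\Theta$ and $\lambda,t>0$]

1. Retain every $\theta$ with $\max_{\theta'}Q(\theta,\theta')\le t$.
2. Select a retained candidate $\hat\theta$ of smallest level, or any candidate if none is retained.
3. Recommend a treatment maximizing $\tau_{\hat\theta}(x)$.

The ingredients of this construction are established. Estimation by pairwise tests follows Birgé (2006) and Baraud et al. (2017), tests from closest points of convex sets follow Goldenshluger et al. (2015), and the truncation follows Catoni (2012). What has to be shown is that nearby moment matrices lead to nearly equally good decisions.

## 3. Statistical properties

We establish this stability in Section 3.1, derive the minimax regret in Section 3.2, and consider ratios of rewards in Section 3.3. Throughout, put
$$
\omega_\varepsilon(\delta)=\delta+\varepsilon^{\frac{k-2}{k-1}}\delta^{\frac1{k-1}},\qquad
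\Lambda=1+2\lceil\log_2(k-1)\rceil,\qquad \varepsilon_k=\frac1{50\Lambda}.
$$
Our upper bounds hold in each of three settings:

- **(a)** $\varepsilon\le\varepsilon_k$.
- **(b)** $k=3$ and $\varepsilon\le\bar\varepsilon<1/3$.
- **(c)** $C$ is known and $\varepsilon\le\bar\varepsilon<1/4$.

In setting (c), Algorithm 1 holds $C$ at its known value, and every candidate in Algorithm 2 specifies that value. An example is $R=\tau_{A^*}(X)+N(0,1)$, with the main effect included in $\tau$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $B$ and $\bar\varepsilon$.

### 3.1. *Identification of the optimal treatment*

**Theorem 1.** *Let $(\Gamma,\tau,C)$ and $(\Gamma',\tau',C')$ belong to $\mathcal G_\varepsilon\times[-1,1]^k\times\mathcal C$. Assume (a), (b) or (c), where (c) requires $C=C'$. If $a$ maximizes $\tau'$, then*
$$
\max_b\tau_b-\tau_a\ \lesssim\ \omega_\varepsilon\big(\|\Gamma V(\tau)C-\Gamma'V(\tau')C'\|\big).
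$$
*In particular, $H(x)$ determines the set of optimal treatments at $x$.*

Theorem 1 is a counterpart, for any number of arms, of the sign preservation found by Bross (1954). It needs no separation between effects. In settings (a) and (b) it applies even though the scale of $\tau$ is not identified.

The idea behind (a) is as follows. Divide each row of $H$ by its first entry. Whatever $C$ is, the first $j+1$ columns then span the image under $M$ of the polynomials of degree at most $j$, evaluated at $\tau$. Orthonormalizing the columns therefore approximately recovers the orthogonal polynomials of the points $\tau_1,\dots,\tau_k$. The error caused by $M$ does not depend on the conditioning of $V(\tau)$. The best treatment can be recognized because orthogonal polynomials with positive leading coefficients are positive at the largest point of their support.

### 3.2. *Minimax regret*

Call a candidate *$\delta$-accurate* if its effect function and its specified nuisance function are each within $\delta$ of the truth in $L_2(P_X)$.

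**Theorem 2.** *Suppose Assumptions 1 and 2 hold in setting (a), (b) or (c).*

*(i) Algorithm 1 satisfies $\operatorname{Reg}(\hat D)\lesssim\omega_\varepsilon\big(\mathbb E_X\|\hat H(X)-H(X)\|\big)$.*

*(ii) Suppose $\log(|\Theta|/\alpha)\le n\delta^2$ and $\Theta$ contains a $\delta$-accurate candidate of level $\varepsilon$. There are constants $c_1,c_2$, depending only on $k$ and $B$, such that Algorithm 2 with $\lambda=c_1$ and $t=c_2n\delta^2$ satisfies $\operatorname{Reg}(\hat D)\lesssim\omega_\varepsilon(\delta)$ with probability at least $1-\alpha$.*

For example, consider bounded, Lipschitz parametrized models of dimension $p$ for $\tau$, $\Gamma$ and $C$. Form $\Theta$ from nets of these models, at levels that halve from the largest allowed value until they fall below $\delta$. We may then take $\alpha=1/n$ and $\delta$ of order $\sqrt{p\log n/n}$. Since $\omega_{\max(2\varepsilon,\delta)}(\delta)\lesssim\omega_\varepsilon(\delta)$, the bound holds without knowing $\varepsilon$.

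In settings (a) and (b), including both types of candidates makes the rule doubly robust. The model for $\tau$ and either one of the nuisance models must be correct. In particular, if $\Gamma$ does not depend on $x$, the main effect, the noise law and the outlier rates need no model and no smoothness.

The next theorem shows that the function $\omega_\varepsilon$ cannot be improved, even with known Gaussian noise and no outliers.

**Theorem 3.** *Let $1\le p\le n$ and $0\le\varepsilon\le1/2$. There are $2^p$ distributions with the following properties. The covariate is uniform on $\{1,\dots,p\}$, each of $A$ and $A^*$ is uniform given $X$, and $M_{aa}(x)\ge1-\varepsilon$. The reward is $\tau_{A^*}(X)$ plus independent $N(0,1)$ noise, with $|\tau_b|\le1$. For every estimated rule, under at least one of these distributions,*
$$
\Pr\Big\{\operatorname{Reg}(\hat D)\ge c_k\,\omega_\varepsilon\big(\sqrt{p/n}\big)\Big\}\ge1/4,
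$$
*where $c_k>0$ depends only on $k$.*

**Corollary 1.** *Let $X$ take $p\le n$ values, and let $B$ exceed a constant depending on $k$. In setting (a) or (b), the minimax regret over all distributions satisfying Assumptions 1 and 2 is*
$$
\inf_{\hat D}\sup_P\ \mathbb E\operatorname{Reg}(\hat D)\ \asymp\ \Big(\frac pn\Big)^{1/2}+\varepsilon^{\frac{k-2}{k-1}}\Big(\frac pn\Big)^{\frac1{2(k-1)}} .
$$
*The same holds in the standard normal model for every $k\ge3$ and $\varepsilon\le\bar\varepsilon<1/4$.*

Thus misrecording leaves the rate unchanged exactly when $\varepsilon\lesssim\sqrt{p/n}$. For $p=1$ the construction does not use covariates. The exponent $1/(2k-2)$ is therefore unavoidable in any model that contains these constant effects and misclassification matrices.

The construction also shows that fewer moments do not suffice. It gives two distributions with different best treatments whose recorded arms agree in all moments up to order $k-2$. With binary rewards having success probabilities $(2+\tau_b)/4$, the same construction gives identical observed laws. Some condition on the outcome, such as Assumption 2, is therefore necessary.

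### 3.3. *Estimation for ratios of rewards*

Fu et al. (2019) also sought the ratios of expected rewards between treatments. With misrecorded treatments, these are harder to learn than the rule.

**Theorem 4.** *Let $n^{-1/2}\le\varepsilon\le1/2$. Consider trials without covariates in which $A$ and $A^*$ are each uniform, $M_{aa}\ge1-\varepsilon$, $\tau\in[-1,1]^k$, and $R$ equals $2+\tau_{A^*}$ plus independent $N(0,1)$ noise. Put $c_{a,b}=(2+\tau_a)/(2+\tau_b)$. For every estimator there is such a trial with*
$$
\Pr\Big\{\max_{a,b}|\hat c_{a,b}-c_{a,b}|\ge c_k'\,\varepsilon^{\frac{k-1}k}n^{-\frac1{2k}}\Big\}\ge1/4,
$$
*where $c_k'>0$ depends only on $k$. The same holds for the differences $\tau_a-\tau_b$.*

The exponent agrees with that of Hundrieser et al. (2025) for equal-weight mixtures. For fixed $\varepsilon\in(0,1/4)$, this error is polynomially larger than the attainable regret. Consequently, the usual argument that bounds regret by the estimation error of the contrasts cannot give the optimal rate.

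## 4. Conclusion

In this paper, we determine the order of the regret forced by nondifferentially misrecorded treatments. With three or more arms, changing the loss in OWL does not restore consistency. The first $k-1$ moments do, and they attain the minimax rate even when the noise law is unknown and outcomes are contaminated as in (2.2).

Several limitations remain. The general threshold $\varepsilon_k$ decreases only logarithmically in $k$, but its constant is small; for example, $\varepsilon_4=1/250$. We do not know whether a threshold independent of $k$ holds when $C$ is unknown. The model excludes treatment switching driven by unmeasured prognosis. It also excludes arbitrary outliers that depend on the arm, under which only partial identification is possible (Altschuler et al. 2019). Algorithm 2 enumerates its candidates, and we have not studied either algorithm numerically. Efficient implementations and sharp rates over smoothness classes are natural directions for further work.

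## Appendix: Technical proofs

**Proof of Theorem 1.** We use two classical properties of orthogonal polynomials (Szegő 1975). The zeros of the polynomial of degree $j$ are the eigenvalues of multiplication by the variable, compressed to the polynomials of degree less than $j$. In particular, they are real and lie in the convex hull of the support.

We also need the following lemma. It combines the derivative of the QR factorization (Bhatia 1994) with the logarithmic bound for triangular truncation (Kwapień and Pełczyński 1970).

**Lemma 1.** *Let $U$ be an isometry from $\mathbb R^J$ into a Euclidean space, and let $\|E\|_{\rm op}<1$. If $U'$ is obtained by Gram–Schmidt orthonormalization of the columns of $U+E$, then*
$$
\|U'-U\|_{\rm op}\le\big(1+2\lceil\log_2J\rceil\big)\frac{\|E\|_{\rm op}}{1-\|E\|_{\rm op}} .
$$

*Proof.* For $s\in[0,1]$ write $U+sE=U_sT_s$, with $U_s$ an isometry and $T_s$ upper triangular with positive diagonal. Differentiation gives
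$$
W:=ET_s^{-1}=\dot U_s+U_s\dot T_sT_s^{-1},\qquad \|W\|_{\rm op}\le\frac{\|E\|_{\rm op}}{1-\|E\|_{\rm op}}.
$$
The components of $\dot U_s$ and $W$ orthogonal to the range of $U_s$ coincide. The matrix $U_s^*\dot U_s$ is skew-symmetric and has the same strictly lower triangle as $U_s^*W$.

By repeated bisection, a strictly lower triangle is a sum of $\lceil\log_2J\rceil$ layers. Each layer consists of submatrices with disjoint rows and columns, so its norm is at most that of the whole matrix. Hence $\|\dot U_s\|_{\rm op}\le(1+2\lceil\log_2J\rceil)\|W\|_{\rm op}$. Integrating over $s$ proves the lemma. □

Let $\delta$ be the distance between the two moment matrices. Label the treatments so that $\tau_1$ is largest, and assume $\Delta:=\tau_1-\tau_a>0$. The sets $\mathcal G_\varepsilon$ are nested, so the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. For $\varepsilon>0$ write
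$$
M=(1-\varepsilon)I+\varepsilon N,\qquad M'=(1-\varepsilon)I+\varepsilon N',
$$
with $N,N'$ row stochastic. Then $M'^{-1}$ has norm at most $(1-2\varepsilon)^{-1}$ on $\ell_\infty$. Put $L=M'^{-1}M$, so that
$$
L\mathbf 1=\mathbf 1,\qquad L-I=\varepsilon M'^{-1}(N-N'). \tag{A.1}
$$

The first columns of the two moment matrices are $\pi$ and $\pi'$. Dividing the rows by them gives $\|MV(\tau)C-M'V(\tau')C'\|\lesssim\delta$.

For a polynomial $q$ of degree at most $k-1$, let $\|q\|$ be the norm of its coefficient vector. Define $q^\sharp$ by multiplying that vector by $C'C^{-1}$. Then $q^\sharp$ has the same degree as $q$, and its leading coefficient has the same sign. Since $C^{-1}$ is bounded, with polynomials applied coordinatewise we have
$$
\|Mq(\tau)-M'q^\sharp(\tau')\|\lesssim\delta\|q\|,\qquad \|Lq(\tau)-q^\sharp(\tau')\|\lesssim\delta\|q\|. \tag{A.2}
$$

*Setting (a).* We divide the argument into three facts. The first supplies a norm that gives arm $a$ substantial weight and in which $L$ is close to the identity.

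**Fact 1.** *There is a strictly positive probability vector $w$ with $w_a\ge4/9$ such that $\|L-I\|_{\rm op}\le6\varepsilon$ on the space $\mathcal E=\mathbb R^k/\operatorname{span}(\mathbf 1)$ with norm $\|v\|_w^2=\sum_bw_b(v_b-v_1)^2$.*

*Proof.* Take a strictly positive probability vector $\rho$ with $\rho_a=8/9$. On probability row vectors, the map
$$
w\mapsto\tfrac12\rho+\tfrac18(w+e_1^T)(N+N')
$$
is an $\ell_1$ contraction. Let $w$ be its fixed point. Then $w\ge\rho/2$.

Represent an element of $\mathcal E$ by $v$ with $v_1=0$, and let $v^2$ be its coordinatewise square. The triangle and Jensen inequalities give
$$
\|Nv\|_w\le(wNv^2)^{1/2}+(e_1^TNv^2)^{1/2},
$$
and likewise for $N'$. By the fixed point equation, the four quantities under the square roots sum to at most $8\|v\|_w^2$. Therefore $\|N'\|_{\rm op}\le4$ and $\|N-N'\|_{\rm op}\le2\sqrt8$. Since $\varepsilon\le1/150$, (A.1) yields $\|L-I\|_{\rm op}\le2\sqrt8\,\varepsilon/(1-5\varepsilon)\le6\varepsilon$. □

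Put $y_b=\tau_1-\tau_b\ge0$, and let $m$ be the number of distinct positive values among the $y_b$. Orthonormalize $y,y^2,\dots,y^m$ under $\langle f,g\rangle=\sum_{b:y_b>0}w_bf(y_b)g(y_b)$. Choose the signs so that the resulting polynomials are
$$
u_j(y)=g_j\,y\prod_{i=1}^{j-1}\Big(1-\frac y{z_{ji}}\Big),\qquad g_j>0.
$$
The polynomials $u_j(y)/y$ are orthogonal for the measure with mass $w_by_b^2$ at $y_b$, so all $z_{ji}$ are positive. Define $G_j=(g_1^2+\dots+g_j^2)^{1/2}$ and $G_0=0$.

**Fact 2.** *For $1\le j\le m$, we have $\sum_iz_{ji}^{-1}\le G_{j-1}$.*

*Proof.* The $z_{ji}$ are the eigenvalues of multiplication by $y$, compressed to $\operatorname{span}(u_1,\dots,u_{j-1})$. For a positive definite operator, the inverse of a compression is at most the compression of the inverse, by the Schur complement formula. Taking traces gives
$$
\sum_iz_{ji}^{-1}\le\sum_{l<j}\langle u_l,u_l/y\rangle .
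$$
Now $u_l/y-g_l$ lies in $\operatorname{span}(u_1,\dots,u_{l-1})$. The right side therefore equals $\sum_{l<j}g_l\langle u_l,1\rangle$. Since $\langle1,1\rangle\le1$, the Cauchy–Schwarz and Bessel inequalities bound this by $G_{j-1}$. □

Set $\eta=25\Lambda\varepsilon$, so that $0<\eta\le1/2$.

**Fact 3.** *There is a first index $J\le m$ with $\gamma:=\Delta G_J\ge\eta$. For all $j\le J$,*
$$
z_{ji}^{-1}\le\eta/\Delta,\qquad \tfrac12\Delta g_j\le u_j(\Delta)\le\Delta g_j . \tag{A.3}
$$
*Moreover, $\gamma\le3$.*

*Proof.* If $\Delta G_{j-1}<\eta$, Fact 2 gives $\sum_i\Delta/z_{ji}<\eta$. Then $\prod_i(1-\Delta/z_{ji})\in[1-\eta,1]$, and (A.3) holds for this $j$.

The $u_j$ form an orthonormal basis of the functions on the $m$ positive support points. Hence
$$
\sum_{j\le m}u_j(\Delta)^2=\Big(\sum_{b:y_b=\Delta}w_b\Big)^{-1}\in[1,9/4].
$$
If $J$ did not exist, (A.3) would hold for every $j$ and bound this sum by $\Delta^2G_m^2<1$, a contradiction. Finally, (A.3) gives $\gamma^2/4\le9/4$. □

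Let $q_j(x)=-u_j(\tau_1-x)$ for $j\le J$. This polynomial has degree $j$ and a positive leading coefficient. By (A.3),
$$
\|q_j\|\lesssim g_j\max(1,\eta/\Delta)^{k-2}.
$$
Let $U:\mathbb R^J\to\mathcal E$ have columns $q_j(\tau)$; it is an isometry. Let $U+E$ have columns $q_j^\sharp(\tau')$. By Fact 1 and (A.2), there is a constant $K=K(k,B)$ such that
$$
\|E\|_{\rm op}\le6\varepsilon+\gamma\zeta,\qquad \zeta=K\frac\delta\Delta\max(1,\eta/\Delta)^{k-2}.
$$

Suppose that $\zeta\le1/(100\Lambda)$. Using $25\Lambda\varepsilon\le\gamma\le3$ and $\Lambda\ge3$, we obtain both $\|E\|_{\rm op}\le\gamma/(4\Lambda)$ and $\|E\|_{\rm op}\le1/20$. By Lemma 1, the orthonormalization $U'$ of $U+E$ satisfies
$$
\|U'-U\|_{\rm op}\le5\gamma/19<\gamma/3. \tag{A.4}
$$

On the other hand, column $j$ of $U'$ is represented by the values at $\tau'$ of a polynomial $(x-\tau_1')r_j(x)$, where $r_j$ has degree $j-1$ and a positive leading coefficient. The $r_j$ are orthonormal for the measure with mass $w_b(\tau_b'-\tau_1')^2$ at $\tau_b'$. Their zeros are therefore real and at most $\max_b\tau'_b=\tau_a'$.

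It follows that the functional $F(v)=v_a-v_1$ is nonnegative on every column of $U'$. On column $j$ of $U$ it equals $-u_j(\Delta)\le-\Delta g_j/2$. The row vector $F(U'-U)$ thus has norm at least $\gamma/2$. Since $F$ has norm at most $w_a^{-1/2}\le3/2$ on $\mathcal E$, we get $\|U'-U\|_{\rm op}\ge\gamma/3$. This contradicts (A.4).

Hence $\zeta>1/(100\Lambda)$. So either $\Delta\lesssim\delta$ or $\Delta^{k-1}\lesssim\varepsilon^{k-2}\delta$, which proves the theorem in setting (a).

In the other two settings we may now assume $\varepsilon>\varepsilon_k$. It then suffices to prove $\Delta\lesssim\delta+\delta^{1/(k-1)}$. Write $\operatorname{osc}(v)=\max_bv_b-\min_bv_b$. Row stochastic matrices increase neither this seminorm nor the $\ell_\infty$ norm.

*Setting (b).* Label the treatments so that $\tau_1\ge\tau_2\ge\tau_3$. Apply (A.2) to $q(x)=x$ and put $\sigma=q^\sharp(\tau')$, an increasing affine image of $\tau'$. Let $v=\tau-\sigma$, $h=\operatorname{osc}(\tau)$ and $h'=\operatorname{osc}(\sigma)$. From $(1-\varepsilon)v=\varepsilon(N'\sigma-N\tau)+O(\delta)$ we obtain
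$$
\operatorname{osc}(v)\le\kappa\max(h,h')+O(\delta),\qquad \kappa=\frac{2\bar\varepsilon}{1-\bar\varepsilon}<1. \tag{A.5}
$$

If $\sigma_3\ge\sigma_1$, then $\sigma$ has a minimizing index $c<a$. We have $v_1-v_3\ge h$ and $v_c-v_a\ge h'$, so (A.5) gives $\Delta\le h\lesssim\delta$.

Otherwise $a=2$ and $\sigma_2\ge\sigma_1>\sigma_3$. With $s=\tau_2-\tau_3$, we have $v_1-v_2\ge h-s$ and $v_3-v_2=h'-s$. Thus (A.5) gives $(1-\kappa)h\le s+O(\delta)$. Either $h\lesssim\delta$ and we are done, or $s\gtrsim h\ge\delta$.

In the latter case take $r(x)=(x-\tau_2)(x-\tau_3)$, so that $r(\tau)=\Delta h\,e_1$. Then
$$
\det[\mathbf 1,\tau,r(\tau)]=-\Delta hs,\qquad \det[\mathbf 1,\sigma,r^\sharp(\tau')]\ge0.
$$
The second inequality holds because that determinant is a positive multiple of $(\tau_2'-\tau_1')(\tau_3'-\tau_1')(\tau_3'-\tau_2')$. By (A.2) and multilinearity, it differs from $-\Delta hs\det L$ by $O(\delta h)$.

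The eigenvalues of $M$ and $M'$ lie in the disc with center $1-\varepsilon$ and radius $\varepsilon$, so $\det L\ge(1-2\varepsilon)^3$. Hence $\Delta s\lesssim\delta$, and therefore $\Delta^2\lesssim\delta$.

*Setting (c).* Here $q^\sharp=q$. By (A.1), $L-I$ has norm at most $\beta=2\bar\varepsilon/(1-2\bar\varepsilon)<1$, both for $\ell_\infty$ and for the oscillation seminorm. Define
$$
q(x)=\prod_{b:\tau_b\le\tau_a}\frac{x-\tau_b}{\tau_1-\tau_b}.
$$
Then $q(\tau)\in[0,1]^k$, $q(\tau_1)=1$, $q(\tau_a)=0$ and $\|q\|\lesssim\Delta^{-(k-1)}$. Also, $q$ is increasing on $[\tau_a,\infty)$. If $\tau_1'\ge\tau_a$, then (A.2) gives
$$
0\ge q(\tau_1')-q(\tau_a')\ge1-\beta-O(\delta\Delta^{-(k-1)}).
$$

If $\tau_1'<\tau_a$, replace the factor of $q$ indexed by $a$ with $(x-\tau_1')/(\tau_1-\tau_1')$. The new polynomial $\tilde q$ satisfies $\tilde q(\tau)\in[0,1]^k$, $\tilde q(\tau_1)=1$ and the same coefficient bound. So
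$$
0=\tilde q(\tau_1')\ge1-\beta-O(\delta\Delta^{-(k-1)}).
$$
In both cases $\Delta^{k-1}\lesssim\delta$. ∎

**Proof of Theorem 2.** (i) The true triple is feasible in Step 2. The fitted moment matrix is therefore within $2\|\hat H(x)-H(x)\|$ of $H(x)$. Apply Theorem 1 at each $x$, and then Jensen's inequality to the concave function $\omega_\varepsilon$.

(ii) Let $\theta_0$ be the accurate candidate, and let $e(x)$ be the distance from $H(x)$ to $\mathcal H_{\theta_0}(x)$. Using the true value of the unspecified factor in (2.3) shows that $\mathbb Ee(X)^2\le K_1\delta^2$, where $K_1=K_1(k,B)$.

Fix $\theta$. Write $P=P_{\theta_0\theta}(X)$, $P'=P_{\theta\theta_0}(X)$ and $d_\theta=\|P-P'\|$, and put
$$
Y=\|Z-P\|^2-\|Z-P'\|^2=2\langle Z-P,P'-P\rangle-d_\theta^2 .
$$
Since $P$ is the projection of $P'$ onto the convex set $\mathcal H_{\theta_0}(X)$, every $H_0$ in that set satisfies $\langle H_0-P,P'-P\rangle\le0$. Together with the moment bound in Assumption 2, this gives
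$$
\mathbb E(Y\mid X)\le2ed_\theta-d_\theta^2\le2e^2-d_\theta^2/2,\qquad \mathbb E(Y^2\mid X)\le K_2d_\theta^2,
$$
where $K_2=K_2(k,B)$.

Take $\lambda=1/(4K_2)$. The inequality $\exp\psi(u)\le1+u+u^2$ yields
$$
\mathbb E\exp\psi(\lambda Y)\le\exp\big\{2\lambda K_1\delta^2-\lambda\,\mathbb Ed_\theta^2/4\big\}.
$$
Set $t=(1+2\lambda K_1)n\delta^2$. By Markov's inequality and a union bound, with probability at least $1-|\Theta|e^{-n\delta^2}\ge1-\alpha$,
$$
Q(\theta_0,\theta)\le t-n\lambda\,\mathbb Ed_\theta^2/4\qquad\text{for all }\theta\in\Theta. \tag{A.6}
$$

On this event $\theta_0$ is retained, so $\varepsilon_{\hat\theta}\le\varepsilon$. Because $\hat\theta$ is retained too, $Q(\theta_0,\hat\theta)=-Q(\hat\theta,\theta_0)\ge-t$. Hence (A.6) gives $\mathbb E_Xd_{\hat\theta}^2\lesssim\delta^2$.

At each $x$, the two closest points come from triples of level $\varepsilon$ with effects $\tau_{\theta_0}(x)$ and $\tau_{\hat\theta}(x)$. Theorem 1 and Jensen's inequality bound the regret relative to $\tau_{\theta_0}$ by a constant times $\omega_\varepsilon(\delta)$. Replacing $\tau_{\theta_0}$ by $\tau$ adds at most $2\delta$. ∎

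**Proof of Theorem 3.** We combine moment matching with Assouad's method (Tsybakov 2009). Put $\delta=\sqrt{p/n}$, and let $c>0$ be a sufficiently small constant depending on $k$. For a doubly stochastic $M$, the reward density in recorded arm $a$ is
$$
f_a(r)=\sum_bM_{ab}\,\phi(r-\tau_b),
$$
where $\phi$ is the standard normal density. We first construct $(M,\tau)$ with $\tau_1=\Delta\ge c\,\omega_\varepsilon(\delta)/2$, all other effects nonpositive, and
$$
\chi^2(f_1,f_2)+\chi^2(f_2,f_1)\lesssim c^2\delta^2. \tag{A.7}
$$

If $\varepsilon\le\delta$, take $M=I$ and $\tau=(c\delta,0,-1,\dots,-1)$. Otherwise put
$$
h=(\delta/\varepsilon)^{1/(k-1)},\qquad\Delta=c\varepsilon h,\qquad \tau=\Big(\Delta,\,0,\,-\frac hk,\,\dots,\,-\frac{(k-2)h}k\Big).
$$
Let $\Omega(x)=\prod_b(x-\tau_b)$ and $\nu_b=\Omega'(\tau_1)/\Omega'(\tau_b)$. For any function $g$, the sum $\sum_b\nu_bg(\tau_b)$ is $\Omega'(\tau_1)$ times its divided difference of order $k-1$. In particular, $\nu$ annihilates polynomials of degree at most $k-2$. Direct evaluation gives
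$$
0<\Omega'(\tau_1)\le\Delta h^{k-2}=c\delta,\qquad \nu_1=1,\qquad\nu_2=-1+O(c\varepsilon),\qquad\nu_b=O(c\varepsilon)\quad(b\ge3).
$$

The vector $v=(e_1-e_2-\nu)/2$ thus has sum zero and, for small $c$, entries at most $\varepsilon/k$ in absolute value. Define
$$
M=(1-\varepsilon)I+\frac\varepsilon k\mathbf 1\mathbf 1^T-(1-\varepsilon)(e_1-e_2)v^T .
$$
This matrix is doubly stochastic, with diagonal entries at least $1-\varepsilon$. Its first two rows differ by $(1-\varepsilon)\nu^T$. The mean value theorem for divided differences gives
$$
|f_1(r)-f_2(r)|\le c\delta\sup_{|x|\le1}|\phi^{(k-1)}(r-x)|.
$$
Also $f_a(r)\ge\inf_{|x|\le1}\phi(r-x)$. The square of the supremum divided by this infimum is integrable in $r$, which proves (A.7).

In each stratum, use either $(\Gamma,\tau)=(M/k,\tau)$ or the version with labels 1 and 2 exchanged in both $A$ and $A^*$. This gives $2^p$ distributions. An exchange switches the unique best treatment, but changes the observed law only by swapping $f_1$ and $f_2$.

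By (A.7), two sample laws differing in one stratum have Kullback–Leibler divergence $O(c^2\delta^2n/p)=O(c^2)$. For small $c$, their total variation distance is at most $1/4$.

Let $W$ be the fraction of strata in which a rule misses the best treatment. Averaged over the family, $\mathbb EW\ge(1-1/4)/2=3/8$. Under some member, therefore, $\Pr(W\ge1/8)\ge1/4$. Since the regret is at least $\Delta W$, the theorem follows. ∎

**Proof of Corollary 1.** For $B$ large enough, the distributions in Theorem 3 satisfy both assumptions. This gives the lower bound.

For the upper bound, let $\hat H$ be the average of $Z$ within each stratum, and zero in an empty stratum. If stratum $l$ has probability $P_l$ and sample count $N_l$, then
$$
\mathbb E\|\hat H(X)-H(X)\|^2\lesssim\sum_{l=1}^pP_l\,\mathbb E\frac1{1+N_l}\le\frac p{n+1}.
$$
Apply Theorem 2(i) and Jensen's inequality. ∎

**Proof of Theorem 4.** Put $h=(\varepsilon\sqrt n)^{-1/k}\le1$ and $s_b(u)=\cos(u+2\pi b/k)$. Let $u_0=\pi/(2k)$ and $u_1=u_0+c\varepsilon$, with $c$ small. The coordinates of $s(u_0)$ are distinct, and $\sum_bs_b(u)^j$ does not depend on $u$ for $j<k$. Define
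$$
\tau=hs(u_0),\qquad\tau'=hs(u_1),\qquad M=(1-\varepsilon)I+\frac\varepsilon k\mathbf 1\mathbf 1^T,\qquad M'=MV(s(u_0))V(s(u_1))^{-1}.
$$
The two Vandermonde matrices have the same first column and the same column sums. Hence $M'$ has unit row and column sums. Since $\|M'-M\|\lesssim c\varepsilon$, for small $c$ the matrix $M'$ is nonnegative with diagonal entries at least $1-\varepsilon$. Moreover, $MV(\tau)=M'V(\tau')$.

Fix $r$. Let $g(x)$ be $\phi(r-x)$ minus its Taylor polynomial of degree $k-1$ at zero, and put $\Phi(r)=\sup_{|x|\le1}|\phi^{(k)}(r-x)|$. On $[-h,h]$ we have $|g|\le h^k\Phi(r)$ and $|g'|\le h^{k-1}\Phi(r)$. The polynomial parts cancel, so the densities of $R-2$ in any recorded arm differ by at most
$$
\|(M-M')g(\tau)\|+\|M'\{g(\tau)-g(\tau')\}\|\lesssim c\varepsilon h^k\Phi(r)=cn^{-1/2}\Phi(r).
$$
As in the proof of Theorem 3, the two sample laws have total variation distance at most $1/4$ for small $c$.

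On the other hand, $\|\tau-\tau'\|=h\sqrt{2k}\,\sin(c\varepsilon/2)\gtrsim c\varepsilon h$. Both vectors have sum zero, so each satisfies
$$
\tau_a=\frac1k\sum_b(\tau_a-\tau_b),\qquad 2+\tau_a=\frac{2k}{\sum_bc_{b,a}},
$$
with all ratios in $[1/3,3]$. The effects are thus Lipschitz functions of their differences, and also of their ratios. Some difference and some ratio must therefore change between the two trials by at least a constant times $\varepsilon h=\varepsilon^{(k-1)/k}n^{-1/(2k)}$. Le Cam's two-point bound completes the proof. ∎
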